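\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}

\title{Exact Minwise Hashing of Shapes -- Optimal Bounds for Convex Sets and a Dimension Threshold for Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BagMinHash hashes an interval without visiting its elements, by splitting a random point process hierarchically. We determine how far this idea extends to other implicitly given sets. For a convex set filling a fraction $\sigma$ of a $d$-dimensional grid, splitting takes about $(1/\sigma)^{1-1/d}$ steps. We prove that this is optimal, up to polylogarithmic factors, among all schemes whose collision probability equals the Jaccard similarity. For subcubes of $\{0,1\}^d$ the optimal cost is $2^{d/4+o(d)}$. Axis-parallel boxes have a threshold: weighted rectangles can be hashed in polylogarithmic time, while three-dimensional boxes require polynomial time. The lower bounds are unconditional and count only accesses to an ideal hash function. The tight ones follow from a new concentration inequality for decision trees.
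\end{abstract}

\section{Introduction}
Large collections of sets are commonly compared through short signatures. Minwise hashing \cite{Broder} provides a random function $h$ with
\begin{equation}\label{eq:exact}
\Prob\bigl(h(A)=h(B)\bigr)=\frac{|A\cap B|}{|A\cup B|}
\end{equation}
for all nonempty subsets $A,B$ of a ground set. We call any such function an \emph{exact scheme} and its values \emph{labels}. A signature consists of $m$ independent copies, its components. The fraction of matching components is an unbiased estimate of the Jaccard similarity.

Many sets are far too large to list but have a short description. Examples are regions of a map, ranges of a data cube, and terms of a Boolean formula. We ask which shapes can be hashed exactly in time close to the length of their description, and what the others cost.

\subsection{Weighted and Range-Efficient Hashing}
The simplest shape is an interval. An element of weight $w$ stands for the interval $[0,w)$, and consistent weighted sampling hashes it without enumeration \cite{Ioffe}. Ertl's BagMinHash \cite{Ertl} serves all $m$ components with one Poisson process, which it splits recursively along the weight axis. Branches outside the interval are discarded, so the cost depends only polylogarithmically on the resolution of the weights. DartMinHash \cite{Christiani} refines this approach.

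For other shapes, hashing methods have relied on pairwise independence. It gives consistent samples of intervals \cite{PT} and of boxes \cite{TW}. Gudmundsson and Pagh \cite{GP} satisfy \eqref{eq:exact} up to an additive error for histograms and for polygons with fuzzy boundary. Their time is proportional to $1/\sigma$ for a polygon filling a fraction $\sigma$ of the domain. We know of no earlier lower bound explaining which shapes admit a fast exact scheme.

\subsection{Simulation of Large Random Objects}
Sums of independent random variables over intervals can be generated by dyadic splitting \cite{Gilbert,GGN}. Meng et al.\ \cite{Meng} extend this to Gaussian variables and boxes of any fixed dimension. They state the same for Poisson variables, and in the plane this yields a counting routine like our Lemma~\ref{lem:count}. In three dimensions our results exclude such a routine if it is to be stateless, fully independent, and valid for all rates, because bisection would turn it into a fast exact scheme.

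Our lower bounds belong to the study of sampling by decision trees \cite{Viola,BIL,Alekseev}. Alekseev et al.\ \cite{Alekseev} show that sampling a random permutation requires polylogarithmically many adaptive probes per entry. The exponents we obtain are familiar from simplex range searching \cite{Chazelle} and partial-match retrieval \cite{Rivest}, where the matching lower bounds need restricted models. For general data structures, expansion arguments such as \cite{PTW} yield only logarithmic bounds.

\subsection{Results}
Let $[L]=\{0,\dots,L-1\}$, where the grid size $L$ is a power of two. The \emph{cost} of hashing a set is the number of random bits read, plus one for the output. All other computation is free in the lower bounds. The upper bounds hold for both cost and running time. The symbols $\tO$ and $\tOm$ hide factors polylogarithmic in $m$ and in the size of the ground set. A \emph{convex set} is the set of grid points in a closed convex body.

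\begin{theorem}[Convex sets]\label{thm:convex}
Fix $d\ge2$, let $1/L\le\sigma\le1$, and consider convex sets in $[L]^d$ with at least $\sigma L^d$ points.
\begin{enumerate}
\item[(a)] A signature with $m$ independent exact components can be computed in expected time $\tO(m+(m/\sigma)^{1-1/d})$.
\item[(b)] Every exact scheme has expected cost $\tOm((1/\sigma)^{1-1/d})$ on some such set.
\end{enumerate}
\end{theorem}

\begin{theorem}[Subcubes]\label{thm:cubes}
There is an exact scheme on $\{0,1\}^d$ that hashes each subcube in time $2^{d/4+o(d)}$ with probability $1-o(1)$. Every exact scheme has a subcube on which its cost is at least $2^{d/4-o(d)}$ with probability at least $10^{-4}$.
\end{theorem}

Hierarchical splitting attains both bounds. For rectangles a different construction does much better. A list of rectangles $R_j\subseteq[L]^2$ with weights $w_j\in\{1,\dots,L\}$ describes the solid $\bigcup_jR_j\times[w_j]$. The Jaccard similarity of two such solids is the weighted Jaccard similarity of their height functions.

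\begin{theorem}[Weighted rectangles]\label{thm:rect}
For $n$ weighted axis-parallel rectangles, which may overlap, a signature with $m$ independent exact components can be computed in expected time $\tO(n+m)$.
\end{theorem}

This fails once the boxes may leave the ground plane, or once diagonals are allowed.

\begin{theorem}[Boxes and diagonals]\label{thm:boxes}
Every exact scheme on $[L]^3$ has expected cost $\Omega(L^{1/18})$ on some axis-parallel box. If $h(A)\in A$ always holds, the bound is $\Omega(L^{1/6})$. Every exact scheme on $[L]^2$ has expected cost $\Omega(L^{1/6})$ on some horizontal, vertical or diagonal segment.
\end{theorem}

Section~\ref{sec:weak} gives corresponding bounds in terms of $m$ for update routines like that of BagMinHash. They hold even if each component uses only a pairwise independent hash function.

\section{Preliminaries}
\subsection{Random Numbers}
As in \cite{Ertl}, we assume an ideal hash function. It is a countable family $\omega$ of independent fair bits, addressed by arbitrary seeds and shared by all inputs. A procedure reads bits adaptively and keeps no state between inputs. Fixed tables are free, and tables of random bits are part of $\omega$. Dividing a cost bound by the word length gives a bound on hash evaluations.

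In the upper bounds, one step is an arithmetic operation, an intersection test between the input body and a box, or a draw from a uniform, binomial or hypergeometric distribution. Fast exact generators are described in \cite{Devroye}. Each draw has its own seed. A draw with $M$ possible outcomes needs at most $\log_2M+2$ bits on average \cite{KY}, so the time bounds also bound the cost.

\subsection{Exact Schemes}
Property \eqref{eq:exact} alone forces a scheme to be minwise hashing. The following lemma is essentially from \cite{BCFM,BM}.

\begin{lemma}\label{lem:order}
Let $h$ be an exact scheme on a finite set $X$. Almost surely the labels $h(\{y\})$ are distinct, and there is an order of $X$ such that $h(A)$ is the label of the first point of $A$ for every $A$. The first point of $A$ is uniform in $A$, and the first $k$ points of $X$ form a uniform $k$-subset.
\end{lemma}
\begin{proof}
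Disjoint singletons never collide. The events $h(A)=h(\{y\})$ for $y\in A$ are therefore disjoint, and each has probability $1/|A|$. So exactly one occurs; call its point $f(A)$. For $A\subseteq B$, the event $f(A)=f(B)$ is contained in the event $f(B)\in A$. Both have probability $|A|/|B|$, so they coincide almost surely. The order $y_1=f(X)$, $y_2=f(X\setminus\{y_1\})$, and so on has the required property.

The set of predecessors of $y$ avoids a given set $B\not\ni y$ with probability $1/(|B|+1)$. By inclusion--exclusion, it has the same law as under a uniform order. For $k<|X|$, the first $k$ points form the set $T$ exactly when $T$ is the set of predecessors of some point, and that point is unique. This proves the last claim.
\end{proof}

\section{Algorithms}
Our starting point is the description of minwise hashing by darts \cite{Christiani}. A dart consists of a uniform point of the ground set and a uniform component in $\{1,\dots,m\}$. Take an infinite sequence of independent darts. Component $i$ of the signature of $S$ is the point of the first dart that has component $i$ and lies in $S$. The darts of different components form independent sequences of independent uniform points. Hence the components are independent exact schemes.

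We generate the sequence in independent batches of sizes $M=1,2,4,\dots$. A batch is a multiset of $M$ independent uniform points. Each copy of a point receives a component and a uniform priority in $[0,1]$, seeded by the batch, the point and the copy number. Priorities order the darts within a batch. Their bits are read only as needed, which takes $O(\log 2M)$ bits per dart on average.

The algorithm lists the darts in $S$, batch by batch, until every component has one. Let $\sigma$ be the density of $S$. The batch of size $M$ is needed with probability at most $me^{-(M-1)\sigma/m}$, and this event is independent of the batch itself. Our listing times grow polynomially in $M$. Up to a logarithmic factor, the total expected time is therefore the listing time for
\begin{equation}\label{eq:batch}
M=\Theta\bigl((m/\sigma)\log 2m\bigr).
\end{equation}

\subsection{Hierarchical Splitting}
Arrange the ground set in a binary tree that halves one coordinate at each level. The root holds $M$ darts. A node with $k$ darts gives $\mathrm{Binomial}(k,1/2)$ of them to its left child and the rest to its right child. This is the splitting of BagMinHash, applied to counts. We descend only into nodes that hold a dart and meet the input.

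\begin{proof}[Proof of Theorem~\ref{thm:convex}(a)]
Halve the coordinates cyclically and regard nodes as closed boxes in $\mathbb R^d$. Let $G$ be the largest power of two not exceeding $\min(M^{1/d},L)$. At depth $d\log_2G$ there are $G^d$ cubes, of which $O(G^{d-1})$ meet the boundary of the convex body.

A visited node either contains a dart in $S$, or is an ancestor of a boundary cube, or lies within a boundary cube and contains a dart. If $G=L$, the boundary cubes are leaves. Otherwise they hold $O(M/G)$ darts on average. The listing time is thus $\tO(\sigma M+M^{1-1/d})$. Now use \eqref{eq:batch}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cubes}]
Split the coordinates in a uniformly random order taken from $\omega$. Suppose $S$ has $k$ free coordinates, of which $j$ are among the first $d-k$ in this order. The variable $j$ is hypergeometric with mean $k(d-k)/d\le d/4$. So $j\le d/4+d^{2/3}$ with probability $1-o(1)$.

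At depth $d-k$ the set $S$ meets $2^j$ nodes, each of size $|S|$. Given the order, the expected listing time is $\tO(2^j(1+\sigma M))$. Apply \eqref{eq:batch} with $m=1$ and Markov's inequality.
\end{proof}

\subsection{Weighted Rectangles}
A single splitting tree cannot serve both wide and tall rectangles. We simulate a wavelet tree \cite{GGV} instead.

\begin{lemma}\label{lem:count}
A multiset of $M\ge1$ independent uniform points of $[L]^2$ can be defined from $\omega$ so that the number of points in any rectangle is computable in $O(\log L\log 2M)$ steps.
\end{lemma}
\begin{proof}
Generate the first coordinates by binomial splitting, and number the points by increasing first coordinate. For each binary string $v$ shorter than $\log_2L$, take an independent string $B_v$ of fair bits, of length $M$ rounded up to a power of two. The points whose second coordinate begins with $v$ take their next bits from $B_v$, in order. No bit is used twice, and the choice of bits depends only on earlier levels. The second coordinates are therefore independent and uniform.

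We represent $B_v$ by its sums over dyadic intervals \cite{GGN}. The total is binomial. Given the sum over an interval, the sum over its left half is hypergeometric. Any prefix sum thus takes $O(\log 2M)$ steps.

To count the points in $[a]\times[b]$, first compute the number $k$ of points with first coordinate below $a$. Suppose $k_v$ of these have a second coordinate beginning with $v$. They are the first $k_v$ points with that prefix. So $k_{v1}$ is the sum of the first $k_v$ bits of $B_v$, and $k_{v0}=k_v-k_{v1}$. Following the binary expansion of $b$ gives the count. Four such counts determine any rectangle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
The ground set is $[L]^3$. Divide the height axis into the layers $\{0\},[1,2),[2,4),\dots,[L/2,L)$. Distribute each batch over the layers by successive binomial draws. Each layer uses an independent instance of Lemma~\ref{lem:count}. Each dart receives a uniform height within its layer, seeded like its priority by the batch, the layer, the planar position and the copy number.

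For each layer, process the rectangles that reach it in order of decreasing weight. Store the darts found so far in a planar range-counting structure. Counters for products of dyadic intervals give $O(\log^2L)$ time per operation. While the current rectangle contains more darts than have been found in it, bisect to a position with a new dart and record all darts there. Keep those whose height is below the current weight. This test is correct because the current rectangle is a heaviest one covering that position.

Every dart is found at most once. All found darts lie in the solid obtained by rounding each height up to the end of its layer, which at most doubles the volume. The expected listing time is $\tO(n+\sigma M)$, and \eqref{eq:batch} completes the proof.
\end{proof}

\section{Lower Bounds}
If a point $x$ comes early in the order of Lemma~\ref{lem:order}, most shapes through $x$ must return its label. We show that cheap procedures cannot agree this often. After a few frequently read bits are fixed, the procedures for shapes through a typical point rarely share a bit. The main work is to deduce that they agree with probability far below the probability that $x$ comes early.

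\subsection{Reduction to Reporting}
A \emph{design} is a random subset $Q$ of a finite set $X$ that has fixed size $V$ and contains each point with the same probability $1/N$. Thus $N=|X|/V$. The set may carry a description, such as its direction. Throughout, $x$ is a uniform point of $Q$, and hence of $X$. The pair $(x,Q)$ is independent of $\omega$.

A \emph{reporter of depth $t$} has a procedure $A_Q$ for each value of $Q$. The procedure reads bits and emits labels, at most $t$ in total. There are distinct labels $\ell(y)$ for $y\in X$ and a set $P\subseteq X$, all depending on $\omega$, and a number $\rho\ge1/(100V)$ such that:
\begin{enumerate}
\item[(R1)] $A_Q$ emits only labels of points of $Q$;
\item[(R2)] $\Prob(T\subseteq P)\le\rho^{|T|}$ for all $T\subseteq X$, and $\Prob(x\in P)\ge0.98\rho$;
\item[(R3)] $\Prob(x\in P\text{ and $A_Q$ does not emit }\ell(x))\le\rho/50$.
\end{enumerate}
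The reporter is \emph{explicit} if $\ell(y)=y$.

\begin{lemma}\label{lem:reporter}
Let $h$ be exact and put $\ell(y)=h(\{y\})$. Procedures of depth $t$ that satisfy (R1) and emit $h(Q)$ with probability at least $1-10^{-4}$ form a reporter.
\end{lemma}
\begin{proof}
Let $P$ consist of the first $k=\lceil N/100\rceil$ points of $X$, and let $\rho=k/|X|$. Lemma~\ref{lem:order} gives (R2). The probability that $P$ contains $x$ and another point of $Q$ is at most $\rho(k-1)/N\le\rho/100$. If $x$ is the only point of $P$ in $Q$, it is first in $Q$. The probability that $x$ is first in $Q$ and $A_Q$ fails is at most $10^{-4}/V\le\rho/100$.
\end{proof}

We usually apply the lemma as follows. Suppose each $Q$ is partitioned into at most $g$ pieces of expected cost at most $t_0$, apart from a remainder of at most $V/(2\cdot10^4)$ points. Hash every piece, emit the labels, and abort at total cost $2\cdot10^4gt_0$. Markov's inequality and Lemma~\ref{lem:order} bound the failure probability by $10^{-4}$. This gives a reporter of depth $O(gt_0)$.

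A \emph{cell} is a bit of $\omega$ or a possible label. A procedure \emph{touches} a cell by reading or emitting it. We treat emitting a label as reading an additional fair bit whose value is ignored. Let
\[
\delta_c(\omega)=\Prob(A_Q\text{ touches }c\mid\omega),\qquad\text{so that}\qquad\sum_c\delta_c(\omega)\le t.
\]
We remove frequently read bits by sampling, in the spirit of \cite{IR}; see also \cite{Alekseev}. Run the procedures of $M=\lfloor\rho|X|/(16t)\rfloor$ independent copies of $Q$. Let $F$ record these sets and the bits they read. All other cells, including all labels, are \emph{free}. Given $F$, the free cells are independent fair bits.

\begin{lemma}\label{lem:fix}
\begin{enumerate}
\item[(a)] For every $\kappa>1$, we have $\E\sum_{c\text{ free}}\delta_c^\kappa\le t\,(1600\kappa t/N)^{\kappa-1}$.
\item[(b)] If $Y\subseteq X$ depends only on $F$ and $\Prob(x\in Y)\le1/8$, then $\Prob(x\in P\cap Y)\le\rho/4$.
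\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $\omega$, a bit $c$ stays free with probability $(1-\delta_c)^M$. For $0\le\delta\le1$ we have $\delta^{\kappa-1}(1-\delta)^M\le(\kappa/(M+1))^{\kappa-1}$, and $M+1\ge N/(1600t)$. A label has $\delta_c\le1/N$ by (R1). Sum over $c$, using $\sum_c\delta_c\le t$.

(b) For a fixed set $Y$, (R2) gives $\E\,2^{|P\cap Y|}=\sum_{T\subseteq Y}\Prob(T\subseteq P)\le e^{\rho|Y|}$. Once the $M$ sampled sets are fixed, $F$ has at most $2^{Mt}$ values. Hence $\E[2^{|P\cap Y|}e^{-\rho|Y|}]\le2^{Mt}$ when $Y$ depends on $F$. Jensen's inequality yields
\[
\E|P\cap Y|\le\tfrac32\rho\,\E|Y|+Mt\le\rho|X|/4.\qedhere
\]
\end{proof}

\subsection{Few Directions}
\begin{lemma}\label{lem:pair}
Let $T_1,\dots,T_r$ be decision trees on independent fair bits, and let $p_j(c)$ be the probability that $T_j$ touches $c$. Suppose $\sum_{j\ne k}\sum_cp_j(c)p_k(c)\le\eta^2$ with $\eta>0$.
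\begin{enumerate}
\item[(a)] The probability that some cell is touched by all the trees is at most $r(r\eta)^{r-1}$.
\item[(b)] If $p_j(c_*)\le\eta$ for every $j$, all the trees touch $c_*$ with probability at most $((r+1)\eta)^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Charge $T_j$ the amount $\sum_{k\ne j}p_k(c)$ for touching $c$. Its expected total charge is at most $\eta^2$. Run the trees one after another. Stop a tree just before it touches a cell touched by an earlier run, or just before its charge would exceed $\eta$.

Condition on the earlier runs. Until it is stopped, $T_j$ behaves as it would on entirely fresh bits. It is stopped for its charge with probability at most $\eta$, by Markov's inequality. The cells of any one earlier run have total $p_j$-weight at most $\eta$. So $T_j$ reaches a cell of an earlier run with probability at most $(r-1)\eta$. In total it is stopped with conditional probability at most $r\eta$.

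Runs that are not stopped are complete and pairwise disjoint. In (a), therefore, at least $r-1$ trees are stopped, and we sum over the possible exception. In (b), each tree is either stopped or completes a run touching $c_*$. This has conditional probability at most $(r+1)\eta$.
\end{proof}

\begin{proposition}\label{prop:few}
Take $r$ partitions of $X$ into blocks of size $V$, where $2\le r\le10$. Suppose blocks from different partitions share at most $V/K$ points. Let $Q$ be a uniform block. Every reporter has depth $\Omega(\sqrt K\,V^{-1/(r-1)})$, and every explicit reporter has depth $\Omega(\sqrt K\,V^{-1/r})$.
\end{proposition}
\begin{proof}
Given $F$ and $x$, let $T_j$ be the procedure of the block of partition $j$ that contains $x$, with the bits of $F$ substituted. Define $p_j(c)$ for free $c$ as in Lemma~\ref{lem:pair}. Two given blocks from different partitions both contain $x$ with probability at most $1/(NK)$. Jensen's inequality and Lemma~\ref{lem:fix}(a) give
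\[
\E\sum_{j\ne k}\sum_cp_j(c)p_k(c)
\le\frac1{NK}\,\E\sum_{c\text{ free}}\bigl(rN\,\E[\delta_c\mid F]\bigr)^2
\le\frac{3200\,r^2t^2}{K}.
\]
Put $\eta=Ct/\sqrt K$ for a large constant $C$. Let $Y$ contain the points $x$ whose double sum exceeds $\eta^2$. In the explicit case, also include $x$ if some $T_j$ emits $x$ with probability above $\eta$. Since a procedure emits at most $t$ of its $V$ points, this adds probability at most $rt/(V\eta)$. That is at most $r/C$, because $K\le V$. Hence $\Prob(x\in Y)\le1/8$.

By (R2), (R3) and Lemma~\ref{lem:fix}(b), the probability that $x\notin Y$ and all $r$ trees emit $\ell(x)$ is at least
\[
(0.98-r/50-1/4)\rho\ge\rho/2\ge1/(200V).
\]
Lemma~\ref{lem:pair} bounds it by $r(r\eta)^{r-1}$, and by $((r+1)\eta)^r$ in the explicit case. Solving for $t$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boxes}]
Let $q=\lfloor L^{1/3}\rfloor$. Tile $[q^3]^3$ by boxes of shape $q^a\times q^b\times q^c$, once for each of the ten nonnegative integer triples with $a+b+c=3$. Then $V=q^3$ and $K=q$, which gives $\Omega(q^{1/2-1/3})=\Omega(L^{1/18})$.

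If $h(A)\in A$, the reporter is explicit. The three families of axis-parallel lines have $V=K=L$ and give $\Omega(L^{1/2-1/3})$.

In the plane, let $q=L-1$, which is odd. Partition $[q]^2$ by each of $y_1$, $y_2$, $y_1+y_2$ and $y_1-y_2$ modulo $q$. Each block consists of at most two segments. Here $r=4$ and $V=K=q$, which gives $\Omega(q^{1/2-1/3})$.
\end{proof}

\subsection{A Concentration Inequality}
Lemma~\ref{lem:pair} needs most pairs of runs to be disjoint, and so cannot give bounds above $\sqrt N$. We now allow every pair to intersect and assume only that $s$ runs rarely have a common cell.

The concentration bounds for decision trees in \cite{BIL,Alekseev} have deviations that grow polynomially with the depth. Here the depth appears only as a prefactor, which is what makes our exponents tight. The proof combines deletion, in the spirit of \cite{JR}, with the principle of Schramm and Steif \cite{SS} that a tree which reads each bit rarely has little correlation with linear functions.

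\begin{lemma}\label{lem:conc}
Let $T$ be drawn from a finite distribution of decision trees of depth at most $t$, independently of the fair bits $\omega$. Let $s\ge2$ and $0<\gamma\le1/8$. Suppose $s$ independent copies of $T$, run on the same $\omega$, touch a common cell with probability at most $\gamma^s/4$. Then
\[
\Prob\Bigl(\exists c:\ \Prob(T\text{ touches }c\mid\omega)\ge\tfrac34\Bigr)
\le32t\exp\left(-\frac1{9s\sqrt{\gamma\ln(1/\gamma)}}\right).
\]
\end{lemma}
\begin{proof}
Write the bits as signs. Add unused cells so that their number $n$ is a multiple of $16t$. A \emph{run} is a tree together with one of its root-to-leaf paths. Let $\tau_1,\dots,\tau_s$ be the runs of the $s$ copies. For a set $\mathcal K$ of runs, put
\[
W_{\mathcal K}=\gamma^{-s}\,\ind(\tau_1,\dots,\tau_s\text{ lie in $\mathcal K$ and touch a common cell}).
\]
For a partial assignment $\varphi$ of the cells, define
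\[
\theta_{\mathcal K}(\varphi)=\Prob(\tau_1\notin\mathcal K\mid\varphi)+\E[W_{\mathcal K}\mid\varphi],
\qquad
\Theta(\varphi)=\min_{\mathcal K}\theta_{\mathcal K}(\varphi).
\]
Keeping no run shows that $\Theta\le1$. Keeping every run shows that $\Theta\le1/4$ for the empty assignment. We will reveal the cells in random order and show that $\Theta$ is unlikely to reach $1/2$.

\emph{Step 1: properties of a minimizer.}
Fix $\varphi$ and a minimizing $\mathcal K$, and write $W=W_{\mathcal K}$. In Steps 1 and 2 everything is conditioned on $\varphi$. We have $\E W\le1$. The runs are independent given $\omega$, so Jensen's inequality gives, for every cell $c$,
\begin{equation}\label{eq:reveal}
\Prob(\tau_1\in\mathcal K\text{ and $\tau_1$ touches }c)\le(\gamma^s\,\E W)^{1/s}\le\gamma.
\end{equation}
Deleting a run $\tau$ from $\mathcal K$ raises the first term of $\theta_{\mathcal K}$ by $\Prob(\tau_1=\tau)$. It lowers the second term by at least $\E[W\ind(\tau_1=\tau)]$. Minimality therefore implies
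\begin{equation}\label{eq:price}
\E[W\mid\tau_1]\le\ind(\tau_1\in\mathcal K).
\end{equation}

\emph{Step 2: the effect of one cell.}
Setting an unassigned cell $c$ to $\pm1$ changes $\theta_{\mathcal K}$ by $\pm b_c$, where $b_c=\E[\omega_c(W-\ind(\tau_1\in\mathcal K))]$. We claim that
\begin{equation}\label{eq:level}
\sum_cb_c^2\le\beta:=5s^2\gamma\ln(1/\gamma).
\end{equation}
Let $(\alpha_c)$ be a unit vector on the unassigned cells, and let $D=\sum_c\alpha_c\omega_c$. Let $U$ be the set of unassigned cells touched by $\tau_1,\dots,\tau_j$, and put
\[
D_U=\sum_{c\in U}\alpha_c\omega_c,\qquad v_U=\sum_{c\in U}\alpha_c^2.
\]
When the trees are run in turn, each newly read cell is a fresh sign. Since $\cosh u\le e^{u^2/2}$, we get $\E\exp(\xi D_U-\xi^2v_U/2)\le1$ for every real $\xi$.

Let $Z$ be a function of these $j$ runs with $\E Z\le1$ and $0\le Z\le z_*$, where $z_*\ge1$. Unread cells have conditional mean zero, so $\E[ZD]=\E[ZD_U]$. The inequality $zu\le z\ln z+e^u$ gives
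\[
\xi\,\E[ZD]-\tfrac12\xi^2\,\E[Zv_U]\le1+\ln z_*.
\]
As this holds for all $\xi$,
\[
(\E[ZD])^2\le2(1+\ln z_*)\,\E[Zv_U].
\]
For $j=1$ and $Z=\ind(\tau_1\in\mathcal K)$, \eqref{eq:reveal} gives $\E[Zv_U]\le\gamma$. For $j=s$ and $Z=W$, bound $v_U$ by the sum of the contributions of the $s$ runs. Symmetry, \eqref{eq:price} and \eqref{eq:reveal} then give $\E[Zv_U]\le s\gamma$. Therefore
\[
\sum_c\alpha_cb_c\le\sqrt{2\gamma}+\sqrt{2s\gamma\bigl(1+s\ln(1/\gamma)\bigr)}\le\sqrt\beta,
\]
where we used $s\ge2$ and $\ln(1/\gamma)\ge2$. This proves \eqref{eq:level}.

\emph{Step 3: revealing the cells.}
Reveal the cells of $\omega$ in uniformly random order until $n/(16t)$ remain. Put $\lambda=\beta^{-1/2}$. Suppose $j$ cells remain. After the next one is revealed, $\Theta$ is at most the new value of $\theta_{\mathcal K}$ for the current minimizer. So the conditional expectation of $e^{\lambda\Theta}$ grows by a factor of at most
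\[
\frac1j\sum_c\cosh(\lambda b_c)\le1+\frac1j.
\]
Here we used \eqref{eq:level} and $\cosh u\le1+u^2$ for $|u|\le1$. The product of these factors is at most $16t$. The final value of $\Theta$ thus satisfies
\begin{equation}\label{eq:tail}
\Prob(\Theta\ge1/2)\le16t\,e^{-\lambda/4}.
\end{equation}

\emph{Step 4: agreement makes $\Theta$ large.}
Fix an $\omega$ for which trees of total probability at least $3/4$ touch one cell. Each run touches an unrevealed cell with probability at most $1/16$ over the order. So with probability at least $1/2$, the runs that do so have total probability at most $1/8$.

In that case, runs of total probability at least $5/8$ are determined by the final assignment and touch a common cell. If $\mathcal K$ keeps probability $z$ of them, then $\theta_{\mathcal K}\ge5/8-z+(z/\gamma)^s$. This is at least $1/2$, both for $z\le\gamma$ and for $z>\gamma$. The probability in the lemma is therefore at most twice the bound in \eqref{eq:tail}, and $4\sqrt5<9$ finishes the proof.
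\end{proof}

\subsection{Many Directions}
Given $x$, draw $Q_1,\dots,Q_s$ independently from the conditional law of $Q$ given $x$. The next result turns a mixing property of these sets into a lower bound. Write $\Lambda=\log_2(2|X|)$.

\begin{proposition}\label{prop:many}
Fix an integer $s\ge2$ and a real $\kappa>1$. Suppose there are a number $a\ge1$ and an event $\mathcal E$, depending on $Q_1,\dots,Q_s$, such that $\Prob(\mathcal E)\le\Lambda^{-3s}/64$ and
\begin{equation}\label{eq:mix}
\Prob(Q_1,\dots,Q_s\in\mathcal A\text{ and not }\mathcal E)\le\bigl(a\,\Prob(Q\in\mathcal A)\bigr)^\kappa
\end{equation}
for every family $\mathcal A$. Then, for large $|X|$, every reporter has depth $\Omega(N^{1-1/\kappa}a^{-1}\Lambda^{-3s/\kappa})$.
\end{proposition}
\begin{proof}
We may assume $t\le N$. Put $\gamma=\Lambda^{-3}$. Let $\mathcal C$ be the event that $A_{Q_1},\dots,A_{Q_s}$ touch a common free cell. Let $Y$ be the set of points $x$ with $\Prob(\mathcal C\mid x,F)>\gamma^s/4$.

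Suppose $\Prob(x\in Y)\le1/8$. Call $x$ \emph{agreed} if $\Prob(A_Q\text{ emits }\ell(x)\mid x,\omega)\ge3/4$. By (R3) and Markov's inequality, $x$ lies in $P$ without being agreed with probability at most $4\rho/50$. Together with (R2) and Lemma~\ref{lem:fix}(b), this gives
\[
\Prob(x\text{ is agreed and }x\notin Y)\ge\rho/2\ge1/(200|X|).
\]
On the other hand, Lemma~\ref{lem:conc} applies to the free cells for each $F$ and each $x\notin Y$. It bounds the same probability by $32|X|\exp(-\Omega(\Lambda^{3/2}/\sqrt{\log\Lambda}))$. This is a contradiction for large $|X|$.

Hence $\Prob(x\in Y)>1/8$, and so $\Prob(\mathcal C)\ge\gamma^s/32$. Now condition on $\omega$ and $F$. For each free cell $c$, apply \eqref{eq:mix} to the family of sets whose procedures touch $c$. A union bound and Lemma~\ref{lem:fix}(a) give
\[
\frac{\gamma^s}{32}\le\Prob(\mathcal C)\le\frac{\gamma^s}{64}+a^\kappa\,t\left(\frac{1600\kappa t}{N}\right)^{\kappa-1}.
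\]
Solving for $t$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(b)]
Take a prime $p\in[L/2,L]$ and $X=[p]^d$. Put $R=\lceil64d\Lambda^{3d}\rceil$, which is less than $p$ for large $L$. For an integer $1\le w\le p$, choose $u\in[R]^d\cup\{R\}^0$ as follows: its $d$ entries are independent and uniform in $\{1,\dots,R\}$. Choose $b\in[p]$ uniformly, and let
\begin{equation}\label{eq:slab}
Q=\{y\in X:\ (u\cdot y-b)\bmod p<w\}.
\end{equation}
This is a design with $V=wp^{d-1}$ and $N=p/w$.

Take $s=d$. The normals $u_1,\dots,u_d$ are independent of each other and of $x$. Modulo $p$, each $b_j$ equals $u_j\cdot x$ minus an independent uniform element of $[w]$. Let $\mathcal E$ be the event that the normals are linearly dependent modulo $p$. The determinant is a nonzero polynomial of degree $d$, so the Schwartz--Zippel lemma gives $\Prob(\mathcal E)\le d/R$. For linearly independent normals, $b_1,\dots,b_d$ are independent and uniform. Thus \eqref{eq:mix} holds with $a=1$ and $\kappa=d$. Every reporter has depth $\tOm(N^{1-1/d})$.

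Each $Q$ is a disjoint union of at most $g=dR+1$ slabs, which are convex sets. Choose $w=\lceil2\cdot10^4g\,2^d\sigma p\rceil$. If $w>p$, then $1/\sigma$ is polylogarithmic and there is nothing to prove. Otherwise discard the slabs with fewer than $V/(2\cdot10^4g)$ points. They contain at most $V/(2\cdot10^4)$ points in total, and each remaining slab has at least $\sigma L^d$ points. A scheme of expected cost $t_0$ on such sets therefore yields a reporter of depth $O(gt_0)$. Since $\sigma p\ge1/2$, we have $N=\Omega(1/(g\sigma))$, and the theorem follows.
\end{proof}

For subcubes we use Finner's inequality \cite{Finner} in the following form. Let $f_1,\dots,f_s$ be indicator functions of independent variables. If each variable is used by at most $q$ of the functions, where $q\ge1$, then $\E\prod_jf_j\le\prod_j(\E f_j)^{1/q}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cubes}]
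By fixing one coordinate we may assume $d$ is even. Let $Q$ be a uniform subcube with $d/2$ fixed coordinates, so that $N=2^{d/2}$. Fix $0<\eta<1/2$ and an integer $s\ge2$ with $e^{-2\eta^2s}\le\eta$. The sets $I_1,\dots,I_s$ of fixed coordinates of $Q_1,\dots,Q_s$ are independent of each other and of $x$.

Call a coordinate \emph{overloaded} if it lies in more than $q=(1/2+\eta)s$ of these sets. Let $\mathcal E$ be the event that more than $2\eta d$ coordinates are overloaded. If all memberships were independent fair bits, two applications of Hoeffding's inequality would give $\Prob(\mathcal E)\le e^{-2\eta^2d}$. Conditioning on $|I_j|=d/2$ for all $j$ costs a factor of at most $(d+1)^s$. So $\mathcal E$ is rare enough for large $d$.

Fix a family $\mathcal A$. Let $\delta(I)$ be the fraction of subcubes with fixed coordinates $I$ that belong to $\mathcal A$. Fix $I_1,\dots,I_s$ outside $\mathcal E$. Let $f_j(x)$ indicate that some setting of the overloaded coordinates of $x$ puts $Q_j$ in $\mathcal A$. Then $\E f_j\le2^{2\eta d}\delta(I_j)$, and each coordinate is used by at most $q$ of the $f_j$. Finner's inequality bounds the probability that all $Q_j$ lie in $\mathcal A$ by $\prod_j(2^{2\eta d}\delta(I_j))^{1/q}$.

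Averaging over the independent $I_j$ with Jensen's inequality proves \eqref{eq:mix} for $a=2^{2\eta d}$ and $\kappa=1/(1/2+\eta)$. Every reporter therefore has depth at least $2^{d/4-5\eta d/2}/d^{O(1)}$. A scheme whose cost on each subcube is at most $t$ with probability $1-10^{-4}$ gives a reporter of depth $t$, by Lemma~\ref{lem:reporter}. As $\eta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Inexact Components}\label{sec:weak}
One might hope to avoid these bounds by using a weaker hash function in each component. However, independence between components creates the same obstacle.

Let $f_1,\dots,f_m$ be independent random functions from the grid to $[0,1]$, determined by $\omega$. Suppose each has uniform and pairwise independent values. An \emph{update routine} receives a shape $S$ and a threshold $\vartheta$, and lists all pairs $(i,y)$ with $y\in S$ and $f_i(y)\le\vartheta$. In BagMinHash the current maximum of the signature serves as such a threshold. This is why the work per element eventually stops depending on $m$.

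\begin{theorem}
Let $m\le L$. Every stateless update routine has an input with expected output size $m\vartheta|S|\le1$ on which its expected cost is $\Omega(m^{1/12})$ for boxes in $[L]^3$, and $\tOm(m^{1-1/d})$ for convex sets in $[L]^d$ with fixed $d\ge2$.
\end{theorem}
\begin{proof}
We may assume $m$ is large. For boxes, use the axis-parallel lines of a cube of side $\lfloor\sqrt m\rfloor$. For convex sets, use \eqref{eq:slab} with $w=1$ and a prime $p\in[m/2,m]$. In both designs $m/4\le N\le m$. Put $\vartheta=1/(100|X|)$ and $\rho=m\vartheta$, so that $1/100\le\rho V\le1/25$.

Let $P$ contain each point $y$ that, for some $i$, is the only point of $X$ with $f_i(y)\le\vartheta$. Distinct points need distinct indices $i$, so $\Prob(T\subseteq P)\le\rho^{|T|}$. By pairwise independence, each $i$ selects a given point with probability at least $0.99\vartheta$. Hence $\Prob(x\in P)\ge1-(1-0.99\vartheta)^m\ge0.98\rho$.

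Let $A_Q$ run the routine on the pieces of $Q$ and emit the listed points. Abort after $10^8$ times the expected number of touched cells. Since $\E|P\cap Q|^2\le\rho V+(\rho V)^2\le1$, the Cauchy--Schwarz inequality bounds the probability in (R3) by $10^{-4}/V\le\rho/100$. We have an explicit reporter, and Propositions~\ref{prop:few} and~\ref{prop:many} apply as before.
\end{proof}

\section{Conclusion}
Hierarchical splitting, which BagMinHash uses for intervals, is an essentially optimal method of exact minwise hashing for convex sets in every fixed dimension and for subcubes. Axis-parallel boxes can be hashed in polylogarithmic time precisely in dimensions one and two.

The true exponent for three-dimensional boxes remains open. Our lower bounds also do not cover procedures that consult a large table precomputed from the hash function. Nor do they cover a single component with small bias, for which short seeds exist \cite{Indyk} and a comparable lower bound would have to be computational.

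\end{document}
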